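# MINIMUM LOSS OF FISHER INFORMATION IN MIXED AND PURE STATE QUANTUM SYSTEMS

Claude

*Autonomous unpublished manuscript*

The measurement that extracts the whole quantum information $I(\theta)$ from a system depends, as a rule, on the unknown parameter $\theta$. Uniform attainability has been characterized in several classes of models, among them two-dimensional pure states [Barndorff-Nielsen and Gill (2000) *J. Phys. A* **33** 4481–4490], and has been studied for two-dimensional mixtures [Luati (2004), arXiv:math/0410095]. In general, a measurement on $n$ copies that does not depend on $\theta$ is known to be able to collect information $nI(\theta)-o(n)$.

We determine how much information must be lost, over all joint measurements and in any finite dimension. For positive definite states that almost nowhere commute with their derivative, the minimum average loss converges to the average of an explicit function, a quantum analogue of the Fisher–Rao–Efron loss of information. For pure states the minimum loss always tends to zero. Under a nondegeneracy condition its exact order is $(\log n)^{-1/2}$.

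**1. Introduction.** An experimenter who holds $n$ quantum systems in the state $\rho(\theta)$ has to choose a measurement $M$ before any data exist. The Fisher information of the outcome satisfies the inequality of Braunstein and Caves (1994),
$$i(\theta,M)\le nI(\theta),$$
where $I(\theta)$ is the quantum information of Helstrom (1967). Equality can be reached at any one value of $\theta$, but the experimenter does not know which value to aim at.

Much attention has therefore gone to measurements that give equality for all $\theta$. Barndorff-Nielsen and Gill (2000) proved that a two-dimensional pure state model has one exactly when it runs along a great circle of the Bloch sphere. Luati (2004) took up the question for two-dimensional mixed states. Matsumoto (1997, 2000) related it to geometric phases, and Barndorff-Nielsen, Gill and Jupp (2003) related it to quantum exponential models. Such measurements turn out to be exceptional. For the other models there is the first-order theory of Hayashi and Matsumoto (1998) and Barndorff-Nielsen and Gill (2000), in which a two-stage procedure makes the loss $nI(\theta)-i(\theta,M)$ of smaller order than $n$.

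This leaves open the size of the unavoidable loss. The classical counterpart of the question concerns the reduction of a sample to an estimator. There the loss has a finite limit, governed by statistical curvature [Fisher (1925), Rao (1961), Efron (1975)]. Hayashi (2006) lists a corresponding geometric theory of higher order among the tasks of quantum statistics. Higher-order and global variance bounds are available [Brody and Hughston (1998), Shi and Smerzi (2026)], as are finite-sample corrections for moment estimators [Du et al. (2026)]. To our knowledge, the minimum loss of Fisher information over all measurements has not been determined.

In this paper we show that the loss can be kept bounded in every regular model, and that its optimal behaviour is entirely different for mixed and for pure states. For positive definite states we find the exact limit. In Luati's model with constant weights $w$ and $1-w$, the limiting loss is
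$$\{1+(2w-1)^2\}\,k_g^2\,I_1,$$
where $k_g$ is the geodesic curvature of the underlying pure state curve and $I_1$ is its quantum information. Although this does not vanish as $w\to1$, the minimum loss of the pure state model itself tends to zero, at the rate $(\log n)^{-1/2}$.

Section 2 fixes the notation and recalls the exact theory. The results are stated in Section 3 and discussed in Section 4. All proofs are collected in Section 5.

**2. Quantum information and uniform attainability.** Let $\Theta$ be a compact interval of positive length. A model $\rho(\theta)$ of density matrices on $\mathbb C^d$ is called *regular* if, on an open interval containing $\Theta$, it is infinitely differentiable, one-to-one and of constant rank, with $\rho'\ne0$. We write
$$A\circ B=\tfrac12(AB+BA),\qquad \|A\|_\rho=\|A\rho^{1/2}\|_2,\qquad \rho_n=\rho^{\otimes n},$$
where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The sum of the $n$ copies of $A$, one on each tensor factor, is denoted by $A^{(n)}$.

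The *symmetric logarithmic derivative* is the Hermitian solution $L$ of $\rho'=\rho\circ L$ whose compression to $\ker\rho$ vanishes. It is smooth in $\theta$, and
$$\operatorname{tr}\rho L=0,\qquad I=\operatorname{tr}\rho L^2>0,\qquad \rho_n'=\rho_n\circ L^{(n)}.$$

A *measurement* $M$ on $n$ copies is a family of nonnegative matrices $m(x)$ on $(\mathbb C^d)^{\otimes n}$ whose integral against a measure $\mu$ is the identity. Adaptive, randomized and entangled procedures are all included. The outcome has density $p=\operatorname{tr}\rho_nm(x)$ and Fisher information $i(\theta,M)=\int_{p>0}p'^2/p\,d\mu$. Given a positive continuous probability density $\pi$ on $\Theta$, define the *loss* and the *minimum average loss* by
$$\delta_n(\theta,M)=nI(\theta)-i(\theta,M),\qquad \Delta_n=\inf_M\int_\Theta\delta_n(\theta,M)\,\pi(\theta)\,d\theta .$$

The following facts are obtained by expanding the products involved.

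(i) For every real function $f$,
$$\delta_n\le\int\|m(x)^{1/2}\{L^{(n)}-f(x)\}\rho_n^{1/2}\|_2^2\,d\mu,$$
with equality when $f$ is the score $p'/p$.

(ii) If $\operatorname{tr}\rho A_j=0$ for each $j$, then $\operatorname{tr}\rho_nA_1^{(n)}\cdots A_k^{(n)}=O(n^{k/2})$.

(iii) Let $S$ be a Hermitian matrix on two copies, invariant under their exchange, with $\operatorname{tr}S(\rho\otimes A)=0$ for all $A$. If $S_{ab}$ denotes $S$ acting on copies $a$ and $b$, then $\|\sum_{a<b}S_{ab}\|_{\rho_n}^2=\binom n2\|S\|_{\rho\otimes\rho}^2$.

Property (i) is the Braunstein–Caves argument, and (iii) is the variance formula for a degenerate $U$-statistic. When $\rho>0$, (i) shows that zero loss forces the range of almost every $m(x)$ into an eigenspace of $L^{(n)}(\theta)$. Uniform attainability, for any $n$, therefore requires the matrices $L(\theta)$ to commute with one another [compare Barndorff-Nielsen, Gill and Jupp (2003)].

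**3. Loss of information in mixed and pure states.** Put
$$v=\mathrm i[L,\rho],\qquad \omega=\operatorname{tr}(vL').\tag{1}$$
Thus $v$ is the direction in which the state moves under the unitary group generated by its own score. We have $\operatorname{tr}vL=0$ and $\operatorname{tr}\rho'L=I$. Hence $v$ and $\rho'$ are linearly independent whenever $v\neq0$.

Suppose that $\rho>0$. Then $v=0$ if and only if $[\rho,\rho']=0$. Define a matrix $S$ on two copies and a number $B$ by
$$(\rho\otimes\rho)\circ S=\rho'\otimes v+v\otimes\rho',\qquad B=\|S\|_{\rho\otimes\rho}^2.\tag{2}$$
Taking a partial trace in (2) shows that $S$ satisfies the hypothesis of (iii). Finally, set
$$\kappa=\frac{2\omega^2}{B}\quad\text{if }v\ne0,\qquad\qquad\kappa=0\quad\text{if }v=0.\tag{3}$$

The first lemma says that $\omega$ has to be paid for by a loss of information, apart from the derivative of a small function.

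LEMMA 1. *For a regular positive definite model there is a constant $C$ with the following property. For every $n$ and $M$ there is a smooth function $h$ such that, on $\Theta$,*
$$|h|\le C(\delta_n/n)^{1/2},\qquad |\omega-h'|\le(B\delta_n/2)^{1/2}+Cn^{-1/4}(1+\delta_n).$$

For the converse, regard a Hermitian matrix $A$ as the linear form $\xi\mapsto\operatorname{tr}A\xi$ on the space $\mathfrak h$ of traceless Hermitian matrices, and put $\ell=L/I$. A symmetric bilinear form $Q$ on $\mathfrak h$ is represented by exactly one matrix $\hat Q$ that satisfies the hypothesis of (iii) and has $Q(\xi,\eta)=\operatorname{tr}\hat Q(\xi\otimes\eta)$. Write $\|Q\|=\|\hat Q\|_{\rho\otimes\rho}$.

LEMMA 2. *Consider a regular model of any rank. Let $Q(\theta)$ be a smooth family of symmetric bilinear forms on a neighbourhood of $\Theta$ such that*
$$Q(\rho',v)=\omega.\tag{4}$$
*Suppose that the closed support of $\theta\mapsto R=Q(\rho',\cdot)-I\ell'$ is contained in $\{v\ne0\}$. Then there are measurements $M_n$ with $\delta_n(\theta,M_n)\le\frac12\|Q(\theta)\|^2+o(1)$ uniformly on $\Theta$.*

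The choice
$$Q^0=I\{\ell\otimes\ell'+\ell'\otimes\ell-\ell'(\rho')\,\ell\otimes\ell\}\tag{5}$$
satisfies (4) and has $R=0$. Consequently, *in every regular model the loss can be kept bounded, uniformly in $n$ and $\theta$*. Optimizing over $Q$ gives the exact result.

THEOREM 1. *Let the model be regular and positive definite.*

(a) *We always have $\liminf_n\Delta_n\ge\int\kappa\pi\,d\theta$.*

(b) *If $[\rho,\rho']\ne0$ for almost every $\theta$, there are measurements $M_n$, not depending on $\pi$, with $\int_\Theta|\delta_n(\theta,M_n)-\kappa(\theta)|\,d\theta\to0$. In particular,*
$$\lim_{n\to\infty}\Delta_n=\int_\Theta\kappa(\theta)\pi(\theta)\,d\theta.$$

(c) *If $[\rho,\rho']\neq0$ for every $\theta$, then $\inf_M\sup_\theta\delta_n(\theta,M)\to\max_\Theta\kappa$.*

The theorem settles all real analytic positive definite models. Indeed, either (b) applies or $[\rho,\rho']\equiv0$. In the latter case the spectral projections are constant on a subinterval, so all the states commute and $\Delta_n=0$.

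For pure states the obstruction of Lemma 1 disappears, but only very slowly.

THEOREM 2. *For every regular pure state model there is a constant $C$ such that $\Delta_n\le C(\log n)^{-1/2}$ for all large $n$. If $\omega$ does not vanish identically on $\Theta$, there is also $c>0$ such that, for all large $n$,*
$$\frac{c}{\sqrt{\log n}}\le\Delta_n\le\frac{C}{\sqrt{\log n}}.$$

In two dimensions the results have a geometric reading. Following Luati (2004), write
$$\rho=w\rho_1+(1-w)(\mathbb 1-\rho_1),\qquad \rho_1=\tfrac12(\mathbb 1+u\cdot\sigma).$$
Here $\sigma$ is the vector of Pauli matrices, $u(\theta)$ is a unit vector with $u'\ne0$, and $w(\theta)\in(0,1)\setminus\{\frac12\}$. Put
$$r=2w-1,\qquad I_1=|u'|^2,\qquad I_w=\frac{w'^2}{w(1-w)},\qquad k_g=\frac{\det(u,u',u'')}{|u'|^3}.$$
Luati's formula for quantum information is $I=I_w+r^2I_1$.

COROLLARY 1. *For a regular model of this form, Theorem 1(b) and (c) apply, with*
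$$\kappa=\frac{(1+r^2)\,r^2I_1^2\,k_g^2}{r^2I_1+(1+r^2)I_w}.\tag{6}$$
*In particular, $\Delta_n\to0$ if and only if $u$ moves on a great circle. For the pure model $\rho_1$, if regular, $\omega\equiv0$ holds exactly on great circles, and on every other curve $\Delta_n$ has exact order $(\log n)^{-1/2}$.*

**4. Discussion.** Luati (2004) states the great-circle criterion, for mixed states with constant weights, as a criterion for exact uniform attainability. In that form it needs a correction. The real constant in condition (9) of that paper is not free, since the proof given there confines it to two values. In fact the scores $L=r\,u'\cdot\sigma$ do not commute along a great circle, so no measurement attains the bound uniformly, whatever $n$ is. Corollary 1 shows that the criterion is exactly right when attainability means that the total loss on $n$ copies tends to zero.

As an example, take constant weights, known colatitude $\eta$ and unknown longitude. Then $\kappa=(1+r^2)\cos^2\eta$. As the state becomes pure this tends to $2\cos^2\eta$, whereas the limiting loss of the pure model is zero. The two limits cannot be interchanged.

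The reason is that likelihoods arising from a pure state can vanish. Information is lost when the phase of a probability amplitude varies with $\theta$, and such a variation is cheap close to a zero of the amplitude. The measurement in Theorem 2 concentrates the necessary variation in intervals of length $(n\log n)^{-1/2}$ around zeros. The lower bound shows that no other device improves the order.

Theorem 2 concerns Fisher information, and makes no claim about the second-order risk of estimators. We have not determined the leading constant in that theorem. For ranks strictly between $1$ and $d$ with moving support, we have proved only that the loss is bounded.

**5. Proofs.** Constants $C$ may change from line to line. They never depend on $n$, on $\theta$ or on the measurement.

PROOF OF LEMMA 1 (The cost of noncommutativity). We may take $\operatorname{tr}m(x)=1$. For fixed $n$, the density $p$ is then bounded away from zero and all differentiations under the integral are justified. Write $\delta=\delta_n$ and put
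$$f=p'/p,\qquad F=\int fm\,d\mu,\qquad E=L^{(n)}-F.$$
Since $F^2\le\int f^2m\,d\mu$ and $\operatorname{tr}\rho_n(L^{(n)}\circ F)=i(\theta,M)$, we have $\|E\|_{\rho_n}^2\le\delta$.

Let $v_n=\mathrm i[L^{(n)},\rho_n]$ and $h=n^{-1}\operatorname{tr}v_nE$. Define $V$ and $A$ by $\rho\circ V=v$ and $\rho\circ A=v'$. Both have mean zero in the state $\rho$, and
$$v_n=\rho_n\circ V^{(n)},\qquad v_n'=\rho_n\circ\Big(A^{(n)}+\sum_{a<b}S_{ab}\Big).$$
The Cauchy–Schwarz inequality, (ii) and (iii) give the bound on $h$, and also
$$|\operatorname{tr}v_n'E|\le n(B\delta/2)^{1/2}+C(n\delta)^{1/2}.$$
Since $\operatorname{tr}v_n(L')^{(n)}=n\omega$, differentiating $h$ gives
$$n(h'-\omega)=\operatorname{tr}v_n'E-\operatorname{tr}v_nF'.\tag{7}$$

It remains to bound the last term. For each $x$ put $N=L^{(n)}-f(x)$ and $s=\operatorname{tr}(mN\rho_nN)/p$. By (i), $\int sp\,d\mu=\delta$. Moreover,
$$|\operatorname{tr}v_nm|=|\operatorname{tr}m[N,\rho_n]|\le2ps^{1/2}.$$
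As $\operatorname{tr}v_n=0$, a constant may be added to $f'$ in $\operatorname{tr}v_nF'$. Hence
$$|\operatorname{tr}v_nF'|\le2\delta^{1/2}\|f'+nI\|_{L^2(p)}.\tag{8}$$

Now $\rho_n''=(L')^{(n)}\circ\rho_n+L^{(n)}\circ(L^{(n)}\circ\rho_n)$ and $\operatorname{tr}m(N\circ\rho_n)=0$. Substituting $L^{(n)}=N+f$ into $f'=p''/p-f^2$, we obtain
$$f'+nI=\frac{\operatorname{tr}m\{(L'+I\mathbb 1)^{(n)}\circ\rho_n\}}p+\frac s2+\frac{\operatorname{Re}\operatorname{tr}(mN^2\rho_n)}{2p}.\tag{9}$$
Differentiating $\operatorname{tr}\rho L=0$ shows that $L'+I\mathbb 1$ has mean zero. By Cauchy–Schwarz, the first term of (9) therefore has $L^2(p)$ norm $O(n^{1/2})$.

For the other two terms we use positivity of $\rho$. Let
$$\tau=\rho_n^{1/2}m\rho_n^{1/2}/p,\qquad \Lambda=(\rho^{-1/2}L\rho^{1/2})^{(n)},\qquad \tilde N=\Lambda-f,\qquad q=\operatorname{tr}\tau(\Lambda\Lambda^*+\Lambda^*\Lambda).$$
Then $\tau$ is a density matrix and $f=\operatorname{Re}\operatorname{tr}\tau\Lambda$. It follows that $s=\operatorname{tr}\tau\tilde N\tilde N^*\le q$ and $\operatorname{tr}\tau\tilde N^*\tilde N\le q$. Thus
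$$|\operatorname{tr}(mN^2\rho_n)|/p=|\operatorname{tr}\tau\tilde N^2|\le(sq)^{1/2},$$
and the last two terms of (9) total at most $(sq)^{1/2}$ in absolute value.

Since $\int\tau p\,d\mu=\rho_n$, Jensen's inequality and (ii) give
$$\int q^3p\,d\mu\le\operatorname{tr}\rho_n(\Lambda\Lambda^*+\Lambda^*\Lambda)^3\le Cn^3.$$
Consequently $\int sqp\,d\mu\le\int s^{1/2}q^{3/2}p\,d\mu\le C\delta^{1/2}n^{3/2}$. By (8),
$$|\operatorname{tr}v_nF'|\le C\{(n\delta)^{1/2}+(n\delta)^{3/4}\}.$$
Inserting the two bounds in (7) proves the lemma. $\square$

PROOF OF LEMMA 2 (Construction of the measurement). We measure an ancillary statistic weakly and then an estimator sharply. The statistics are functions of the empirical state, converted into observables by the Weyl calculus [Anderson (1969)].

*Step 1. The two statistics.* Suppose that a number $\varphi_0$, a linear form $\varphi_1$ and a symmetric bilinear form $\varphi_2$ depend smoothly on $\theta$ and satisfy
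$$\varphi_0'=\varphi_1(\rho'),\qquad \varphi_1'=\varphi_2(\rho',\cdot).\tag{10}$$
Then some smooth compactly supported function $\varphi$ on the trace-one Hermitian matrices has value, differential and Hessian $(\varphi_0,\varphi_1,\varphi_2)$ at $\rho(\theta)$, for every $\theta\in\Theta$. To see this, let $P(\theta,\sigma)$ be the quadratic polynomial in $\sigma$ with these data at $\rho(\theta)$. By (10), $\partial_\theta P=O(|\sigma-\rho(\theta)|^2)$. Take $\varphi(\sigma)=P(\vartheta(\sigma),\sigma)$ times a cutoff, where $\vartheta$ is smooth near the curve and $\vartheta(\rho(\theta))=\theta$.

Put
$$Y=R-\tfrac12R(\rho')\ell,\qquad a_2=I^{-1}(Q-\ell\otimes Y-Y\otimes\ell).$$
Since $\ell(\rho')=1$, we have $a_2(\rho',\cdot)=\ell'$. Since $\ell(v)=0$ and $I\ell'(v)=\omega$, condition (4) gives $Y(v)=0$. Let $a$ be a function with data $(\theta,\ell,a_2)$. Define $H(\sigma)=\mathrm i[\sigma,\nabla a(\sigma)]$, so that $H(\rho)=-v/I$.

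We next choose a smooth symmetric form $z_2$ such that
$$z_2(\rho',\cdot)=Y',\qquad z_2(H(\rho),\cdot)=-Y(dH_\rho(\cdot)).\tag{11}$$
Write these equations as $z_2(\xi_j,\cdot)=\lambda_j$, $j=1,2$. Differentiating $Y(H(\rho(\theta)))=0$ gives $\lambda_1(\xi_2)=\lambda_2(\xi_1)$. Where $v\ne0$, choose smooth linear forms with $\xi_j^*(\xi_k)=\delta_{jk}$. Then
$$z_2=\sum_j(\xi_j^*\otimes\lambda_j+\lambda_j\otimes\xi_j^*)-\sum_{j,k}\lambda_j(\xi_k)\,\xi_j^*\otimes\xi_k^*$$
solves (11). It vanishes off the support of $R$, so it extends smoothly by zero.

Let $z$ be a function with data $(z_0,Y,z_2)$, where $z_0'=Y(\rho')$. By $Y(v)=0$ and (11), the function
$$b(\sigma)=dz_\sigma(H(\sigma))=\mathrm i\operatorname{tr}\sigma[\nabla a(\sigma),\nabla z(\sigma)]$$
and its differential vanish at every $\rho(\theta)$, $\theta\in\Theta$.

*Step 2. The observables.* Choose a basis $e_j$ of $\mathfrak h$ and use the coordinates $y_j=\operatorname{tr}\sigma e_j$. For real $\varphi(y)=\int\hat\varphi(\xi)e^{\mathrm i\xi\cdot y}d\xi$, define the Hermitian matrix
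$$\operatorname{Op}(\varphi)=\int\hat\varphi(\xi)\exp\Big(\frac{\mathrm i}n\sum_j\xi_je_j^{(n)}\Big)d\xi.$$
This does not depend on $\theta$.

For the analysis at $\theta$, put $\varepsilon=n^{-1/2}$ and $X_j=\varepsilon(e_j-\mathbb 1\operatorname{tr}\rho e_j)^{(n)}$. For a matrix $W$, let $|W|_k$ be the maximum of $\|PW\|_2$ over monomials $P$ of degree at most $k$ in the $X_j$. By (ii), $|\rho_n^{1/2}|_k\le C_k$.

Call a family of matrices $A$ *tame* if for each $k$ there are $k'$ and $C$, independent of $n$ and $\theta$, such that $|AW|_k\le C|W|_{k'}$ for all $W$. Sums and products of tame families are tame, and so is each $X_j$. We write $\mathcal O(\varepsilon^j)$ for $\varepsilon^j$ times a tame family.

Suppose that $A$ is Hermitian and that its $k$-fold commutators with the $X_j$ have operator norm at most $C_k\lambda$ for each $k\ge1$. Iterating
$$[X_j,e^{\mathrm iA}]=\mathrm i\int_0^1e^{\mathrm isA}[X_j,A]e^{\mathrm i(1-s)A}ds$$
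bounds the $k$-fold commutators of $e^{\mathrm iA}$ by $C_k'\lambda(1+\lambda)^{k-1}$. Therefore
$$|e^{\mathrm iA}W|_k\le C_k''(1+\lambda)^k|W|_k.\tag{12}$$
This applies to $A=s\varepsilon\,\xi\cdot X$, $0\le s\le1$, with $\lambda=\varepsilon|\xi|$. Taylor's formula with integral remainder, applied under the integral defining $\operatorname{Op}$, now gives
$$\begin{aligned}T&:=\varepsilon^{-1}\{\operatorname{Op}(a)-\theta\}=\ell(X)+\tfrac\varepsilon2a_2(X,X)+\mathcal O(\varepsilon^2),\\ Z&:=\varepsilon^{-1}\{\operatorname{Op}(z)-z_0\}=Y(X)+\tfrac\varepsilon2z_2(X,X)+\mathcal O(\varepsilon^2).\end{aligned}$$
The same commutator bounds, integrated against $\hat z$, show that all iterated commutators of $Z$ with the $X_j$ are bounded. So (12) also holds for $A=sZ$, $s\in\mathbb R$, with $\lambda=|s|$.

We have $[X_j,X_k]=\operatorname{tr}\rho[e_j,e_k]+\varepsilon[e_j,e_k](X)$. Multiplying the expansions and using Step 1, we get
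$$\mathrm i[T,Z]=b(\rho)+\varepsilon\,db_\rho(X)+\mathcal O(\varepsilon^2)=\mathcal O(\varepsilon^2).\tag{13}$$
Also $L^{(n)}=\varepsilon^{-1}I\ell(X)$ and $[\ell(X),Y(X)]=\mathcal O(\varepsilon)$. By the definition of $a_2$,
$$D:=\varepsilon^{-1}IT+TZ-L^{(n)}=\tfrac12Q(X,X)+\mathcal O(\varepsilon).$$
The matrix $\frac12Q(X,X)$ is $n^{-1}\sum_{a<b}\hat Q_{ab}$ plus an average of one-copy matrices. Let $\beta$ be its mean. By (ii) and (iii),
$$\|D-\beta\|_{\rho_n}\le2^{-1/2}\|Q\|+C\varepsilon.\tag{14}$$

*Step 3. The loss.* Fix $\eta>0$, and let $g$ be a centred real Gaussian function with $\int g^2=1$ and $\int y^2g^2=\eta^2$. Let $P_\tau$ be the spectral projections of $\operatorname{Op}(a)$. Define the measurement
$$m(y,\tau)=K_yP_\tau K_y,\qquad K_y=g\{y-\varepsilon^{-1}\operatorname{Op}(z)\}.$$
For the analysis at $\theta$, translate $y$ so that $K_y=g(y-Z)$, and put $K_y^1=(y-Z)K_y$. Apply (i) with $f=\varepsilon^{-1}(\tau-\theta)(\varepsilon^{-1}I+y)-\beta$ and sum over $\tau$. This gives $\delta_n\le\int\|E_y\|_{\rho_n}^2dy$, where
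$$\begin{aligned}E_y&=(\varepsilon^{-1}IT+yT-\beta)K_y-K_yL^{(n)}\\&=K_y(D-\beta)+K_y^1T+[T,K_y](\varepsilon^{-1}I+Z)+[T,K_y^1].\end{aligned}$$

By (12), (13) and the integral formula for a commutator, $[T,e^{-\mathrm isZ}]$ is $\mathcal O(\varepsilon^2)$, with constants that grow polynomially in $s$. Plancherel's theorem in $y$ shows that the last two terms of $E_y$ contribute at most $C_\eta\varepsilon$ to $(\int\|E_y\|^2_{\rho_n}dy)^{1/2}$. The first term contributes the left side of (14), and the second contributes $\eta\|T\|_{\rho_n}\le C\eta$. Hence
$$\delta_n^{1/2}\le2^{-1/2}\|Q\|+C\eta+C_\eta\varepsilon.$$
Let $\eta$ tend to zero sufficiently slowly with $n$. $\square$

PROOF OF THEOREM 1 (The limit in mixed states). Let $\varphi$ be smooth, with compact support in the interior of $\Theta\cap\{v\ne0\}$. Lemma 1 and an integration by parts give, for every measurement,
$$\int\varphi\omega\le\int|\varphi|(B\delta_n/2)^{1/2}+C_\varphi n^{-1/4}\Big(1+\int\delta_n\pi\Big).$$
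Use $|\varphi|(B\delta_n/2)^{1/2}\le\frac12\delta_n\pi+\varphi^2B/(4\pi)$. It follows that
$$\liminf\Delta_n\ge\int\Big(2\varphi\omega-\frac{\varphi^2B}{2\pi}\Big).$$
Let $\varphi$ approximate $2\chi\pi\omega/B$ uniformly, where $0\le\chi\le1$ is a cutoff. The right side tends to $\int(2\chi-\chi^2)\kappa\pi$. Letting $\chi$ increase to one on the interior of $\Theta\cap\{v\ne0\}$ proves (a).

By (2) and Cauchy–Schwarz, every $Q$ satisfying (4) has $2|\omega|\le B^{1/2}\|Q\|$, that is, $\frac12\|Q\|^2\ge\kappa$. Where $v\ne0$, equality holds for the form $Q^*$ with $\hat Q^*=2\omega S/B$. Under the hypothesis of (c), Lemma 2 applies to $Q^*$. The lower bound in (c) follows from (a) by concentrating $\pi$ near a maximum of $\kappa$.

For (b), apply Lemma 2 to $\chi Q^*+(1-\chi)Q^0$, where $\chi$ is a smooth cutoff supported in $\{v\ne0\}$ and $Q^0$ is given by (5). The norm of this form is at most $\|Q^0\|$. As $\chi$ increases to one, half its squared norm converges to $\kappa$ almost everywhere, and hence in $L^1$. A diagonal choice gives measurements with $\int(\delta_n-\kappa)_+\to0$. Part (a), with constant $\pi$, then gives $\int(\delta_n-\kappa)_-\to0$. $\square$

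Theorem 2 requires three further lemmas. A change of parameter multiplies $\delta_n$ and $\omega$ by factors bounded away from zero and infinity, and $\pi$ is bounded in the same way. We may therefore estimate $\int_\Theta\delta_n\,d\theta$, and assume that
$$\rho=|\psi\rangle\langle\psi|,\qquad\langle\psi|\psi'\rangle=0,\qquad\|\psi'\|=1.$$
Then $L=2\rho'$, and $c(\theta):=\operatorname{Im}\langle\psi'|\psi''\rangle=\omega/8$. Smooth coefficient functions on $\Theta$, such as $c$, are extended to $\mathbb R$ with compact support.

Let $\varepsilon=n^{-1/2}$, $J=\varepsilon^{-1}\Theta$ and $\Psi(t)=\psi(\varepsilon t)^{\otimes n}$. An *amplitude* is a smooth map $u:J\to L^2(\mu)$, written $u_x(t)$, with each $u_x$ smooth. Its *Gram kernel* is $\langle u(t_1)|u(t_2)\rangle$. Put
$$\mathcal L(u)=\|u'\|^2-\big\|\,|u|'\big\|^2=\int e_x^2\,d\mu,\qquad e_x=\frac{|\operatorname{Im}\bar u_xu_x'|}{|u_x|},$$
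with $e_x=0$ at zeros. The two expressions agree for almost every $t$, because $u_x'$ vanishes at almost every zero of $u_x$. Note that $e_x\le|u_x'-fu_x|$ for every real $f$.

An isometry $\mathcal V:(\mathbb C^d)^{\otimes n}\to L^2(\mu)$ defines a rank-one measurement with outcome density $|(\mathcal V\Psi)_x|^2$. For almost every $t$ its loss is
$$\delta_n(\varepsilon t)=4\varepsilon^{-2}\mathcal L(\mathcal V\Psi)(t).\tag{15}$$
Every measurement has a refinement of this form, and refinement does not increase the loss.

Let $G$ be the Gram kernel of $\Psi$. Define $\Phi f=\int f(t)\Psi(t)\,dt$ on $L^2(J)$, so that $G=\Phi^*\Phi$ as an operator. Put
$$\gamma(s)=e^{-s^2/2},\qquad g(s)=(2/\pi)^{1/4}e^{-s^2},\qquad g*g=\gamma,$$
where $\pi$ in this display is the usual constant. Fix a large integer $\alpha$. For $f\in L^2(J)$, extended by zero, set
$$\|f\|_*=\|g*f\|_2+\varepsilon^\alpha\|f\|_2.$$

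Let $\mathcal Z_a$ be the class of real functions, possibly depending on $n$, with Fourier transform $m(\nu)e^{-a\nu^2}$, where $m$ and each of its derivatives are bounded by polynomials independent of $n$. This class is stable under reflection, multiplication by polynomials, and convolution with real functions whose absolute moments are each bounded in $n$. Every $Z\in\mathcal Z_{1/2}$ equals $g*\tilde Z$ for some $\tilde Z\in\mathcal Z_{1/4}$.

A kernel on $J\times J$ is *standard* if it is a sum of a fixed number of terms $r(\varepsilon t_2)Z(t_1-t_2)$, with $r\in C_c^\infty(\mathbb R)$ real and independent of $n$, and $Z\in\mathcal Z_{1/2}$. It is *negligible* if it is uniformly $O(\varepsilon^{2\alpha+1})$, in which case its operator norm is $O(\varepsilon^{2\alpha})$.

LEMMA 3. *We have $\|\Psi^{(k)}(t)\|\le C_k$. With $s=t_2-t_1$, there are standard kernels $Y_1,Y_2$ such that, up to a negligible kernel,*
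$$G=\gamma(s)\{1-\tfrac{\mathrm i}6\varepsilon c(\varepsilon t_2)s^3\}+\varepsilon^2(Y_1+\mathrm iY_2).\tag{16}$$
*For $h\in\mathcal Z_{1/4}$ and $r\in C_c^\infty(\mathbb R)$,*
$$\|h*\{r(\varepsilon\,\cdot)f\}\|_2\le C\varepsilon^{-1/4}\|f\|_*.\tag{17}$$
*Finally, for large $n$,*
$$\|\Phi f\|\le C\|f\|_*,\qquad\|f\|_*^2\le C(\|\Phi f\|^2+\varepsilon^{2\alpha}\|f\|_2^2).\tag{18}$$

PROOF (The Gram kernel of a pure model). Expand $\|\Psi^{(k)}\|^2$ by the product rule. A term vanishes if some tensor factor carries exactly one derivative in total. This leaves $O(n^k)$ terms of size $O(\varepsilon^{2k})$.

Next,
$$\log\langle\psi(\theta-y)|\psi(\theta)\rangle=-y^2/2-\mathrm ic(\theta)y^3/6+O(y^4).$$
For $|s|\le\varepsilon^{-1/4}$, continue this expansion to high order, put $y=\varepsilon s$, multiply by $n$ and expand the exponential. The result is $\gamma(s)$ times a sum of terms $\varepsilon^jr(\varepsilon t_2)s^k$, as in (16), with a negligible remainder. Injectivity and compactness give $|G|\le e^{-s^2/C}$. So both sides of (16) are negligible for $|s|>\varepsilon^{-1/4}$.

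For $h\in\mathcal Z_{1/4}$ we have $|\hat h(\nu)|\le C(\varepsilon^{-1/4}e^{-\nu^2/4}+\varepsilon^\alpha)$, and hence $\|h*f\|_2\le C\varepsilon^{-1/4}\|f\|_*$. In $\int h(x-t)r(\varepsilon t)f(t)\,dt$, expand $r(\varepsilon t)$ about $t=x$ to order $\alpha$. Each term is a bounded function times a convolution of the kind just estimated. The remainder has norm $O(\varepsilon^\alpha\|f\|_2)$. This proves (17).

Writing $Z=g*\tilde Z$, we see from (17) that a standard kernel has quadratic form $O(\varepsilon^{-1/4}\|f\|_*^2)$. By (16),
$$\big|\|\Phi f\|^2-\|g*f\|_2^2\big|\le C\varepsilon^{3/4}\|f\|_*^2+C\varepsilon^{2\alpha}\|f\|_2^2,$$
which gives (18). $\square$

The next lemma limits what can be gained from zeros. Here $H^k$ is the usual Sobolev space.

LEMMA 4. *Let $u\in C_c^\infty(\mathbb R)$ be complex valued and let $\Omega\ge1$. Put $e=|\operatorname{Im}\bar uu'|/|u|$, with $e=0$ at zeros. Let $u^\sharp$ be the part of $u$ with frequencies $|\nu|>\Omega$. Then, with an absolute constant $C$,*
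$$\Big|\int\operatorname{Im}(\bar u'u'')\,dt\Big|\le C\|u\|_{H^4}\big(\Omega^{1/2}\|e\|_2+\|u^\sharp\|_{H^4}\big).$$

PROOF (An inequality for amplitudes with zeros). Assume $u\not\equiv0$. Put $W=\operatorname{Im}\bar uu'$, $T=\operatorname{Im}\bar u'u''$, and
$$N(t)=\sup_y\frac{\max_{k\le3}|u^{(k)}(y)|}{1+|t-y|},\qquad w=N+\frac{|u'|^2}{(|u|^2+\Omega^{-2}|u'|^2)^{1/2}},$$
the last fraction being zero where $u'=0$. The function $\log N$ is 1-Lipschitz. The Sobolev inequality on unit intervals gives $\|N\|_2\le C\|u\|_{H^4}$.

For real $a\in C_c^\infty$, integrate the derivative of $a'^2\arctan(\Omega a/a')$ over the components of $\{a'\ne0\}$. This gives
$$\Omega\int\frac{a'^4}{a'^2+\Omega^2a^2}\le C\int|a'a''|.$$
At each point, the real or the imaginary part $a$ of $u$ satisfies $a'^2\ge|u'|^2/2$. Hence
$$\|w\|_2\le C\Omega^{1/2}\|u\|_{H^4}.\tag{19}$$

We work on the bounded open set $\mathcal U$ where $(u,u')\ne(0,0)$; outside it $T=0$. Define
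$$\lambda=\min\Big(\frac1\Omega,\frac{|u'|}{100N}\Big),\qquad Y=\frac{|u|}{\lambda|u'|}\in[0,\infty].$$
Let $\zeta$ equal $1$ for $Y\le\frac12$, equal $2-2Y$ for $\frac12\le Y\le1$, and equal $0$ for $Y\ge1$. Put $f=\operatorname{Re}(u'/u)$ and $\Xi=(1-\zeta)fW$. Then $\Xi$ is locally Lipschitz on $\mathcal U$. It tends to zero at the boundary, because $|\Xi|\le|u'|^2$. Almost everywhere,
$$T-\Xi'=\zeta T+(1-\zeta)(T-fW')-\{(1-\zeta)f\}'W.\tag{20}$$

*Away from zeros.* The last two terms of (20) are supported where $Y\ge\frac12$. There $|u'|^2/|u|\le Cw$, by the definition of $\lambda$. Moreover,
$$|T-fW'|\le Ne,\qquad |f'W|\le\Big(N+\frac{|u'|^2}{|u|}\Big)e,\qquad|fW|\le|u'|e.$$
Where $\frac12<Y<1$ we also have $|\zeta'|\le2(|u'|/|u|+2|u''|/|u'|+1)$. So these two terms are bounded by $Cwe$.

*Near zeros.* Fix $t_0$ with $Y(t_0)\le1$. Write $s=|u'(t_0)|$, $N_0=N(t_0)$, $\lambda=\lambda(t_0)$ and $K=[t_0-4\lambda,t_0+4\lambda]$. Note that
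$$s/\lambda\le\Omega s+100N_0\le Cw(t_0).$$
On $K$ we have $|u''|,|u'''|\le2N_0$, $|u'-u'(t_0)|\le0.08s$ and $|u|\le6\lambda s$. Thus $q=\operatorname{Re}(u/u')$ satisfies
$$q'=1-\operatorname{Re}(uu''/u'^2)\ge\tfrac12,\qquad|q(t_0)|\le\lambda,$$
and so $q$ has a zero in $K$.

With $k=\operatorname{Re}(u''/u')$, direct calculation gives $qT=W'-kW$. Also $|k|\le C/\lambda$ and $|k'|\le C/\lambda^2$ on $K$. The mean value theorem, applied from the zero of $q$, yields
$$|T(t_0)|\le2\sup_K|(W'-kW)'|\le C\Big(\sup_K|W''|+\lambda^{-3}\int_K|W|\Big).\tag{21}$$
The second inequality uses the elementary bounds for $W$ and $W'$ on an interval in terms of $W''$ and $\int|W|$. Let $\mathcal M$ be the Hardy–Littlewood maximal operator. Since $|W|=|u|e$, the last term in (21) is at most $C(s/\lambda)\mathcal Me(t_0)$.

To estimate $W''$, put $u^\flat=u-u^\sharp$ and $D=W-\operatorname{Im}\{\overline{u^\flat}(u^\flat)'\}$. Then $W-D$ has spectrum in $[-2\Omega,2\Omega]$. Choose a Schwartz function $\phi$ with $\hat\phi=1$ on $[-2,2]$, and let $\phi_\Omega=\Omega\phi(\Omega\,\cdot)$. We have
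$$W''=\phi_\Omega''*W+R,\qquad R=D''-\phi_\Omega*D''.$$
For all $y$, Taylor's formula gives
$$|u(y)|\le\Omega^{-2}(\Omega s+N_0)(1+\Omega|y-t_0|)^3.$$
For $t\in K$ we have $|\phi_\Omega''(t-y)|\le C\Omega^3(1+\Omega|y-t_0|)^{-5}$. Therefore $\sup_K|\phi_\Omega''*W|\le Cw(t_0)\mathcal Me(t_0)$. The function $R^*(t)=\sup_{|y-t|\le1}|R(y)|$ satisfies
$$\|R^*\|_1\le C(\|D''\|_1+\|D'''\|_1)\le C\|u\|_{H^4}\|u^\sharp\|_{H^4}.$$

Altogether $|T-\Xi'|\le C(w\,\mathcal Me+R^*)$ almost everywhere on $\mathcal U$. In particular $\Xi'$ is integrable, and its integral over each component of $\mathcal U$ is zero. The lemma follows from (19) and $\|\mathcal Me\|_2\le C\|e\|_2$. $\square$

The last lemma says that it suffices to reproduce the imaginary part of the Gram kernel. The remaining real part costs nothing.

LEMMA 5. *Let $u$ be an amplitude with $\|u^{(k)}(t)\|\le C$ for $k\le2$ and with Gram kernel $K$. Suppose that $\operatorname{Im}(G-K)$ is negligible and that $K\le G+\varepsilon^{2\alpha}$ as operators on $L^2(J)$. If $\alpha$ exceeds a certain absolute constant, there is a measurement with*
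$$\int_\Theta\delta_n\,d\theta\le4\varepsilon^{-1}\int_J\mathcal L(u)\,dt+O(\varepsilon).$$

PROOF (Realization of an amplitude). Call a quantity *small* if it is $O(\varepsilon^{\alpha'})$, where $\alpha'$ depends only on $\alpha$ and tends to infinity with it. We use the following observation. Let a vector-valued function $y$ on $J$ have bounded first and second derivatives, and suppose that $f\mapsto\int fy$ has operator norm $\eta\le1$. Averaging over an interval of length $\eta$ gives $\sup\|y\|\le C\eta^{1/2}$. Interpolation then gives $\sup\|y'\|\le C\eta^{1/4}$.

Let $Uf=\int fu$, $\lambda=\varepsilon^{2\alpha}$ and $A=U(G+\lambda)^{-1}\Phi^*$. The hypothesis gives $\|U(G+\lambda)^{-1/2}\|\le1$. Thus $\|A\|\le1$, and
$$A\Phi-U=-\lambda U(G+\lambda)^{-1}$$
has norm at most $\lambda^{1/2}$. By the observation, $A\Psi-u$ and its derivative are uniformly small.

Put $y(t)=(\mathbb 1-A^*A)^{1/2}\Psi(t)$. Its Gram kernel $\Gamma$ is $G$ minus that of $A\Psi$, so $\operatorname{Im}\Gamma$ is small. By polar decomposition there is an isometry $V:(\mathbb C^d)^{\otimes n}\to L^2(J)$ such that $\int f\,Vy=\Gamma^{1/2}f$. The complex conjugate of $Vy$ corresponds in the same way to $\bar\Gamma^{1/2}$. The standard inequality
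$$\|\Gamma^{1/2}-\bar\Gamma^{1/2}\|\le\|\Gamma-\bar\Gamma\|^{1/2}$$
and the observation show that $\operatorname{Im}Vy$ and its derivative are uniformly small.

The map $\mathcal V=A\oplus V(\mathbb 1-A^*A)^{1/2}$ is an isometry. The amplitudes $a=\mathcal V\Psi$ and $b=u\oplus\operatorname{Re}Vy$ differ by a small amount, together with their first derivatives. Their derivatives up to order two are bounded. Since real amplitudes lose nothing, $\mathcal L(b)=\mathcal L(u)$ almost everywhere.

It remains to compare $\mathcal L(a)$ and $\mathcal L(b)$. For a smooth scalar function $\varphi$, writing $|\varphi|=\sup_\beta\operatorname{Re}(e^{\mathrm i\beta}\varphi)$ shows that $|\varphi|''\ge-|\varphi''|$ in the sense of distributions. Hence $|\varphi|'$ has total variation at most $2\sup|\varphi'|+2\int|\varphi''|$. Integration by parts and the Sobolev inequality give
$$\int_J(|a_x|'-|b_x|')^2dt\le C|J|^{1/2}\|a_x-b_x\|_{H^1}\big(\|a_x\|_{H^2}+\|b_x\|_{H^2}\big).$$
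The integral of the right side over $x$ is small, by Cauchy–Schwarz. Thus $\int_J\{\mathcal L(a)-\mathcal L(b)\}\,dt$ is small, and (15) completes the proof. $\square$

PROOF OF THEOREM 2 (The rate in pure states). *Lower bound.* Choose a smooth $\chi$, with $0\le\chi\le1$ and support in the interior of $\Theta$, such that $c_0=\int\chi^2c\,d\theta\ne0$. Given a measurement, refined to an isometry $\mathcal V$, put $u(t)=\chi(\varepsilon t)\mathcal V\Psi(t)$. We have
$$\operatorname{Im}\langle\Psi|\Psi'\rangle=\operatorname{Im}\langle\Psi|\Psi''\rangle=0,\qquad\operatorname{Im}\langle\Psi'|\Psi''\rangle=\varepsilon c(\varepsilon t).$$
Together with Lemma 3 and (15), this gives
$$\iint\operatorname{Im}(\bar u_x'u_x'')\,dt\,d\mu=c_0,\qquad\int\|u_x\|_{H^6}^2d\mu\le\frac C\varepsilon,\qquad\int\|e_x\|_2^2d\mu\le\frac\varepsilon4\int_\Theta\delta_n\,d\theta.$$

Take $\alpha\ge7$ and $\Omega=(8\alpha\log n)^{1/2}$. The Fourier transform of $\chi(\varepsilon\,\cdot)$ has squared norm $O(\varepsilon^{-1})$, and its norm outside $[-1,1]$ is smaller than every power of $\varepsilon$. By (18), for $|\nu|\ge\Omega$,
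$$\int|\hat u_x(\nu)|^2d\mu\le C\|\chi(\varepsilon\,\cdot)e^{-\mathrm i\nu\,\cdot}\|_*^2\le C\varepsilon^{2\alpha-1}.$$
Use this for $\Omega<|\nu|\le\varepsilon^{-1}$, and the $H^6$ bound for larger frequencies. We obtain $\int\|u_x^\sharp\|_{H^4}^2d\mu\le C\varepsilon^3$. Lemma 4 and Cauchy–Schwarz in $x$ now give
$$|c_0|\le C\Big(\Omega\int_\Theta\delta_n\,d\theta\Big)^{1/2}+C\varepsilon,$$
which is the lower bound.

*Upper bound.* We construct an amplitude for Lemma 5, now with $\Omega=\frac14(\log n)^{1/2}$.

*Step 1. An identity.* For real $y_1,y_2$, write $m=(y_1+y_2)/2$ and $s=y_2-y_1$, so that $y_1y_2=m^2-s^2/4$. With $P=m^3/3-s^2m/4$, define
$$\begin{aligned}k(y_1,y_2)&=\gamma(s)\,\partial_m\{P(1+y_1y_2)e^{-y_1y_2}\}\\&=y_1y_2(1+y_1y_2-2mP)\,\gamma(y_1)\gamma(y_2).\end{aligned}$$
The polynomial factor is symmetric in $y_1,y_2$ and divisible by $y_1y_2$. Hence $k$ is a finite sum
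$$k(y_1,y_2)=\sum_{j\ge1}\sigma_ja_j(y_1)a_j(y_2),$$
where $\sigma_j=\pm1$ and each $a_j$ is a real polynomial times $\gamma$, with $a_j(0)=0$. Let $H$ be the indicator of $(0,\infty)$. Integrating over $m$ from $-s/2$ to $s/2$ gives
$$\int k(t_1-x,t_2-x)\{H(t_2-x)-H(t_1-x)\}\,dx=-\tfrac16s^3\gamma(s),\qquad s=t_2-t_1.\tag{22}$$
This is the profile of the leading imaginary term in (16).

*Step 2. Changes of phase at zeros.* Choose a real Schwartz function $\phi$ with $\int\phi=1$ and spectrum in $[-1,1]$. Put $H_\Omega(y)=\int_{-\infty}^{\Omega y}\phi$. For a constant $\beta>0$, to be chosen in Step 4, define
$$u_{j,x}(t)=a_j(t-x)\Big\{\beta+\frac{\mathrm i\varepsilon}\beta\sigma_jc(\varepsilon x)H_\Omega(t-x)\Big\},\qquad j\ge1,\ x\in\mathbb R.$$
We use counting measure in $j$ and Lebesgue measure in $x$. The Gram kernel $K_1$ of these components has
$$\operatorname{Im}K_1=\varepsilon\int c(\varepsilon x)\,k(t_1-x,t_2-x)\{H_\Omega(t_2-x)-H_\Omega(t_1-x)\}\,dx.$$

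Expand $c(\varepsilon x)$ about $x=t_2$ to order $2\alpha$. The remainder is negligible. Each term is a power of $\varepsilon$ times a standard kernel. Indeed, up to reflection, it involves the convolution of a polynomial times $\gamma$ with a function whose absolute moments are bounded in $n$.

Since $\int|y|^l|H_\Omega-H|\,dy\le C_l/\Omega$ for every $l$, replacing $H_\Omega$ by $H$ in the leading term changes it by $\varepsilon/\Omega$ times a standard kernel. By (16) and (22), up to a negligible kernel,
$$\operatorname{Im}(G-K_1)=\frac\varepsilon\Omega Y,\qquad Y(t_1,t_2)=\sum_lr_l(\varepsilon t_2)\,(g*\tilde Z_l)(t_1-t_2),\tag{23}$$
where $\tilde Z_l\in\mathcal Z_{1/4}$. The kernel $Y$ does not depend on $\beta$.

*Step 3. The residual.* Add the components
$$u_{0,x}(t)=\beta g(t-x)+\frac{\mathrm i}\beta h(x,t),\qquad h(x,t)=\frac\varepsilon{2\Omega}\sum_lr_l(\varepsilon t)\tilde Z_l(x-t).$$
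The imaginary part of their Gram kernel is $\frac\varepsilon{2\Omega}\{Y(t_1,t_2)-Y(t_2,t_1)\}$. The left side of (23) is antisymmetric. Therefore the Gram kernel $K$ of the whole amplitude $u$ has $\operatorname{Im}(G-K)$ negligible. The derivatives of $u$ up to order two are bounded in norm.

*Step 4. Domination.* We estimate $\|\int fu\|$. Since $|\hat a_j(\nu)|\le Ce^{-\nu^2/4}$, the real parts of $u$ contribute at most $C\beta\|f\|_*$. By (17), the imaginary part of $u_0$ contributes at most $C\beta^{-1}\varepsilon^{3/4}\|f\|_*$.

The function $H_\Omega$ is entire, with $|H_\Omega(y+\mathrm i\tau)|\le Ce^{\Omega|\tau|}$. Shifting the contour to $\tau=-\nu$ gives
$$|\widehat{a_jH_\Omega}(\nu)|\le C(1+|\nu|)^Ce^{-\nu^2/2+\Omega|\nu|}\le Ce^{2\Omega^2}e^{-\nu^2/4}=C\varepsilon^{-1/4}e^{-\nu^2/4}.$$
So the other imaginary parts also contribute at most $C\beta^{-1}\varepsilon^{3/4}\|f\|_*$. In all,
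$$\Big\|\int fu\Big\|\le C(\beta+\beta^{-1}\varepsilon^{3/4})\|f\|_*,$$
with $C$ independent of $\beta$. By (18), a sufficiently small fixed $\beta$ gives $K\le G+\varepsilon^{2\alpha}$ for all large $n$.

*Step 5. The loss.* Use $e\le|u'-fu|$, with $f=(a_j'/a_j)(t-x)$ for $j\ge1$ and $f=-2(t-x)$ for $j=0$. Because $a_j(0)=0$, the components with $j\ge1$ contribute to $\mathcal L(u)$ at most
$$C\varepsilon^2\int y^2\,\Omega^2\phi(\Omega y)^2\,dy\le C\varepsilon^2/\Omega.$$
The component $j=0$ contributes at most
$$\beta^{-2}\int|\partial_th+2(t-x)h|^2dx\le C\varepsilon^2/\Omega^2.$$
Since $|J|=O(\varepsilon^{-1})$, Lemma 5 yields a measurement with $\int_\Theta\delta_n\,d\theta\le C/\Omega$. $\square$

PROOF OF COROLLARY 1 (Two-dimensional systems). Let $b=ru$ be the Bloch vector. Solving for the score gives $L=l_0\mathbb 1+(b'-l_0b)\cdot\sigma$ for a scalar $l_0$. Hence
$$v=(b\times b')\cdot\sigma\ne0,\qquad\omega=2\det(b,b',b'')=2r^3I_1^{3/2}k_g.$$
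These formulas also hold for the pure model, with $r=1$.

At a given $\theta$, choose axes with $u$ along the $z$-axis and $u'$ along the $x$-axis. The right side of the first equation in (2) becomes
$$\tfrac12r^3I_1(\sigma_x\otimes\sigma_y+\sigma_y\otimes\sigma_x)+r^2w'I_1^{1/2}(\sigma_z\otimes\sigma_y+\sigma_y\otimes\sigma_z).$$
Denote its entries by $D_{ab}$, and the diagonal entries of $\rho\otimes\rho$ by $\mu_a$. Then
$$B=\sum_{a,b}\frac{2|D_{ab}|^2}{\mu_a+\mu_b}=8r^4I_1\Big(\frac{r^2I_1}{1+r^2}+I_w\Big).$$
Substitution in (3) gives (6). The remaining statements follow from Theorems 1 and 2, since $k_g\equiv0$ characterizes arcs of great circles. $\square$
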